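# Optimal Submodular Selection in Conflict Graphs of Bounded Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Selecting representative but non-redundant items amounts to maximizing a submodular function over the independent sets of a conflict graph. For maximum degree $\Delta$, Song, Lee, Jegelka and Darrell showed that the greedy algorithm attains a $1/(\Delta+2)$ fraction of the optimum for monotone functions. Other known methods improve only the constant. We give a randomized polynomial-time algorithm that attains an $\Omega(\log^2\Delta/\Delta)$ fraction, which is optimal up to a constant factor unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The guarantee holds for every nonnegative submodular function, monotone or not, and it persists under $\Delta^{1-\gamma}$ additional matroid constraints, for any fixed $\gamma>0$.

## 1 Introduction

Many selection tasks ask for items that jointly explain the data while no two of them are near-duplicates. An example is the discovery of object parts from weakly labeled images by Song et al. [22]. They score a set of patches by a coverage function and join two patches by an edge if they are redundant. The independent sets of a graph of maximum degree $\Delta$ form an intersection of $\Delta+1$ matroids, and from this they deduce that the greedy algorithm loses a factor of at most $\Delta+2$.

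The matroid view leaves a gap. The known hardness factor is only of order $\Delta/\log^2\Delta$, and for linear objectives semidefinite programming gives ratios $o(\Delta)$. Two obstacles stand in the way of such ratios for submodular objectives. First, semidefinite rounding chooses vertices in a correlated way, so the vertices chosen together may all cover the same data. Second, the published guarantees for linear objectives do not match the hardness bound either.

In this work, we close the gap. A greedy algorithm that keeps each of its choices with probability about $d/\Delta$ produces a subgraph of degree at most $d$, together with linear weights that bound the objective from below. We show that either the total weight is a substantial fraction of the optimum, or the subgraph retains its proportional share of an optimal solution. In the first case a coloring suffices. In the second, we solve a linear problem of degree $d$, for which we give an annealing procedure with ratio $O(d/\log^2 d)$. The smaller degree pays for the sampling, as long as $d$ is a fixed power of $\Delta$.

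This reduction has several further benefits. It does not need monotonicity, it absorbs side constraints, and it preserves the leading constant of the linear problem. Without side constraints, it can be run with a single batch of function evaluations. On perfect graphs it gives a ratio of $(2+o(1))\sqrt\Delta$.

Our main contribution is thus the approximation threshold $\Theta(\Delta/\log^2\Delta)$ for submodular maximization in graphs of degree $\Delta$.

### 1.1 Related work

**Submodular maximization with conflicts.** The bound in [22] rests on the analysis of the greedy algorithm by Fisher et al. [13]. For monotone functions and fixed $\Delta$, Ward's local search for exchange systems [23] has ratio $(\Delta+3)/2+\varepsilon$. Feldman and Ward [12] obtain $0.819k+o(k)$ for $k$ general matroids, also without monotonicity. Chekuri and Quanrud [7] obtain ratios $O(k)$ for inductively $k$-independent and $k$-perfectly orientable graphs. In our setting all of these ratios are linear in $\Delta$, and we know of no earlier sublinear one. Our reduction adapts the sampled greedy algorithm of Feldman et al. [11], and it uses marginal gains as weights, as streaming algorithms do [6]. In contrast to [11], our greedy phase returns an infeasible set of controlled degree and leaves the conflicts to a second phase.

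**Independent sets in sparse graphs.** Rounding the Lovász relaxation [21] in the manner of Karger et al. [19] gives ratio $O(\Delta\log\log\Delta/\log\Delta)$ for linear objectives [1, 16, 17]. For the unweighted problem, Bansal et al. [3] come within $\mathrm{poly}(\log\log\Delta)$ factors of $\Delta/\log^2\Delta$, in time $\mathrm{poly}(n)2^{O(\Delta)}$. Like these works, we group vertices by their value in the relaxation. Recent weighted bounds for $K_r$-free graphs [8] gain a factor of order $(\log\Delta)/r$, which does not help in the critical range $r\approx\log\Delta$. Hardness of order $\Delta/\log^2\Delta$ was shown by Austrin et al. [2] under the Unique Games Conjecture, and was strengthened to NP-hardness by Bhangale and Khot [4].

**Markov chains that need not mix.** Liu et al. [20] observed that Glauber dynamics becomes *locally stationary* in polynomial time, and used this to find independent sets in triangle-free graphs; see also [9]. We use their principle while the target distribution changes. The changes follow an interpolation in the spirit of Guerra and Toninelli [15], carried out by small random linear tilts as in stochastic localization [10].

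## 2 Approach

We proceed in two steps. We first reduce the submodular problem to a linear one of smaller degree, and then solve the linear problem.

**Problem and main result.** Let $G=(V,E)$ have $n$ vertices and maximum degree at most $\Delta$, and let $\mathcal M$ be its family of independent sets. Let $F:2^V\to\mathbb R_{\ge0}$ be submodular and given by a value oracle. We write $F(v\mid T)=F(T\cup\{v\})-F(T)$. We also allow a side constraint, given by a membership oracle.

**Definition 1 ($p$-system).** A nonempty, downward closed family $\mathcal J\subseteq 2^V$ is a *$p$-system* if, for every $U\subseteq V$, any two sets that are maximal among the members of $\mathcal J$ contained in $U$ have sizes within a factor $p$.

An intersection of $p$ matroids is a $p$-system. If there is no side constraint, we put $\mathcal J=2^V$ and, by convention, $p=0$. Let $S^*$ be an optimal solution of

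$$\max_{S\subseteq V}F(S)\quad\text{s.t. } S\in\mathcal M\cap\mathcal J. \tag{1}$$

An algorithm has *ratio* $R$ if its output $S$ is feasible and $\mathbb E F(S)\ge F(S^*)/R$. The problem in [22] is the case in which $F$ is a coverage function and $p=0$.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Fix $\gamma\in(0,1]$, let $\Delta$ be sufficiently large, and let $p\le\Delta^{1-\gamma}$. A randomized algorithm, running in time polynomial in $n$ and $\Delta$, returns $S\in\mathcal M\cap\mathcal J$ with*

$$\mathbb E F(S)\ \ge\ c\,\gamma^2\,\frac{\ln^2\Delta}{\Delta}\,F(S^*).$$

*If $p=0$, it suffices to evaluate $F$ on one non-adaptive batch of sets, of expected size $O(1+n/\sqrt\Delta)$.*

**From submodular to linear objectives.** The next theorem is the reduction. Its $o(1)$ term tends to zero as $\Delta\to\infty$, uniformly in all other parameters.

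**Theorem 2.** *Let $d$ be an integer with $\ln^2\Delta\le d\le\Delta/\ln\Delta$. Suppose that an algorithm $\mathcal A$ has ratio $\alpha$ for maximum weight independent set on the induced subgraphs of $G$ of maximum degree at most $d$. Then polynomial time and one call to $\mathcal A$ suffice to solve Problem (1) with ratio*

$$(1+o(1))\Big((p+1)\,d+\alpha\,\frac{\Delta}{d}\Big).$$

*If $p=0$, the queries to $F$ can be made in one non-adaptive batch of expected size at most $1+nd/\Delta$.*

To handle non-monotone functions we use a sampling lemma of Buchbinder et al. [5, Lemma 2.2]. If $g$ is nonnegative and submodular, and a random set $T$ contains each element with probability at most $q$, not necessarily independently, then

$$\mathbb E\,g(T)\ge(1-q)\,g(\emptyset). \tag{2}$$

*Proof (Theorem 2).* Put

$$q=\big(1-(\ln\Delta)^{-1/3}\big)\frac d\Delta,\qquad \beta=\Pr[\mathrm{Bin}(\Delta,q)\ge d-1].$$

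Then $q=o(1)$. The Chernoff bound gives $\beta\le\exp(-\Omega(\ln^{4/3}\Delta))$, so $\beta\Delta^2=o(1)$.

*The algorithm.* Start with $T=\emptyset$ and all vertices unexamined. A vertex of $G$ is *saturated* if it has $d$ neighbors in $T$. An unexamined vertex $v$ is *eligible* if $T\cup\{v\}\in\mathcal J$, no neighbor of $v$ is saturated, and $F(v\mid T)>0$. While an eligible vertex exists, examine one with the largest marginal gain: set $w(v)=F(v\mid T)$, and add $v$ to $T$ with probability $q$. Vertices that are never examined get weight zero.

At the end, $T\in\mathcal J$ and $G[T]$ has maximum degree at most $d$. Run $\mathcal A$ on $G[T]$ with weights $w$. Also take the heaviest class of a greedy $(d+1)$-coloring of $G[T]$. Return the heavier of these two sets, $S$.

Adding the elements of any $S'\subseteq T$ in their order of insertion, submodularity gives

$$F(S')\ge F(\emptyset)+w(S'), \tag{3}$$

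with equality for $S'=T$. Let $A=\mathbb E\,w(S)$. The weight of a vertex is fixed before its coin is tossed, and $S^*\cap T$ is independent in $G[T]$. Hence

$$\mathbb E\,w(T)\le(d+1)A,\qquad q\,\mathbb E\,w(S^*)=\mathbb E\,w(S^*\cap T)\le\alpha A. \tag{4}$$

*Vertices that are never examined.* Let $B$ be the set of never examined $v\in S^*$ with $F(v\mid T)>0$, where $T$ is the final set. For $\theta>0$ put

$$B_\theta=\{v\in B:F(v\mid T)\ge\theta\},\qquad T_\theta=\{v\in T:w(v)\ge\theta\}.$$

During the run, marginal gains only decrease and the eligible set only shrinks. So weights are assigned in non-increasing order. Consider the first moment at which no eligible vertex has gain at least $\theta$. The current set is then $T_\theta$. Every $v\in B_\theta$ has $F(v\mid T_\theta)\ge\theta$, so it is ineligible at this moment, for one of two reasons.

Let $B'$ consist of those $v\in B_\theta$ with $T_\theta\cup\{v\}\notin\mathcal J$. Then $T_\theta$ is a maximal member of $\mathcal J$ inside $T_\theta\cup B'$, and $B'\in\mathcal J$. Therefore $|B'|\le p|T_\theta|$. Without a side constraint, $B'$ is empty.

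Every other vertex of $B_\theta$ is adjacent to a vertex $y$ that has $d$ neighbors in $T_\theta$. Fix $y$. For this to happen, the first neighbor of $y$ to enter $T$ must have weight at least $\theta$. After that moment, $d-1$ of at most $\Delta$ fresh coins must succeed. The probability is therefore at most $\beta\Pr[y\text{ has a neighbor in }T_\theta]$. Summing over $y$, the expected number of such vertices is at most $\beta\Delta\,\mathbb E|T_\theta|$. Each has at most $\Delta$ neighbors, so

$$\mathbb E|B_\theta|\le(p+\beta\Delta^2)\,\mathbb E|T_\theta|.$$

Integrating over $\theta$ yields

$$\mathbb E\sum_{v\in B}F(v\mid T)\le(p+\beta\Delta^2)\,\mathbb E\,w(T). \tag{5}$$

*The ratio.* An examined vertex $v\notin T$ has $F(v\mid T)\le w(v)$. Thus

$$F(S^*\cup T)\le F(T)+\sum_{v\in S^*\setminus T}F(v\mid T)\le F(\emptyset)+w(T)+w(S^*)+\sum_{v\in B}F(v\mid T).$$

Take expectations, apply (2) to $g(\cdot)=F(S^*\cup\cdot)$, and use (4) and (5). With $R=(p+1+\beta\Delta^2)(d+1)+\alpha/q$, we obtain

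$$(1-q)F(S^*)\le F(\emptyset)+RA\le R\;\mathbb EF(S),$$

where the last step uses (3) and $R\ge1$. This is the claimed ratio.

*One batch of queries.* Let $p=0$. Fix an order of $V$, and let $Q$ contain each vertex independently with probability $q$. For every $v\in V$ put $w(v)=\max\{0,F(v\mid Q_{<v})\}$, where $Q_{<v}$ is the part of $Q$ that precedes $v$. The weights on $Q$ are determined by the values of $F$ on the $|Q|+1$ prefixes of $Q$. Let $T$ consist of the $v\in Q$ that have positive weight and at most $d$ neighbors in $Q$. Choose $S\subseteq T$ as before.

Inequality (3) still holds, and submodularity gives $F(S^*\cup Q)\le F(\emptyset)+w(Q)+w(S^*)$. Both $w(v)$ and the indicator that $v$ has at most $d$ neighbors in $Q$ are non-increasing functions of $Q\setminus\{v\}$. By Harris's inequality [18] they are nonnegatively correlated, so

$$\mathbb E[w(v)\mathbf 1_{v\in T}]\ge(1-\beta)\,q\,\mathbb E\,w(v).$$

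Summing over $V$ and over $S^*$ gives $(1-\beta)\mathbb E\,w(Q)\le(d+1)A$ and $(1-\beta)q\,\mathbb E\,w(S^*)\le\alpha A$. We conclude with (2) as above. $\square$

**Solving the linear problem.** The published bounds for weighted independent set are too weak to give Theorem 1, so we prove the bound we need in full. From here on, $d$ exceeds a sufficiently large absolute constant and $L=\ln d$.

**Lemma 1.** *Maximum weight independent set in $n$-vertex graphs of maximum degree at most $d$ has a randomized algorithm with ratio $O(d/L^2)$ and running time polynomial in $n$ and $d$.*

The proof uses a rounding statement, which we establish afterwards. For $\epsilon>0$ define

$$b(\epsilon)=-\ln\big(1-e^{-\epsilon L/6}\big).$$

This function is decreasing, and $\int_0^\infty b(\epsilon)\,d\epsilon=\frac6L\sum_{k\ge1}k^{-2}=\pi^2/L$.

**Lemma 2.** *Let $L^{-2}\le\epsilon\le1$, and let $H$ be a graph with $N$ vertices and at most $dN$ edges. Suppose we are given vectors $z_v\in\mathbb R^N$ with $\|z_v\|\le1$ and $\langle z_u,z_v\rangle\le-\epsilon$ for every edge $uv$. Then, in time polynomial in $N$ and $d$, we can find an independent set of expected size at least $NL/(200\,d\,b(\epsilon))$.*

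*Proof (Lemma 1).* We first remove the weights. Scale them so that the largest is $2n$, delete the vertices of weight below $1$, and round each remaining weight down to a power of two, $2^{j(v)}$. This loses a factor of at most $4$.

Build a graph $H$ whose vertices are the pairs $(v,\omega)$ with $\omega\in\{0,1\}^{j(v)}$. Join $(u,\omega')$ and $(v,\omega)$ if $uv$ is an edge and one of the two strings is a prefix of the other. Then $H$ has $N\le2n^2$ vertices. Each vertex has at most $d$ neighbors whose string is no longer than its own. Hence every vertex set $U$ spans at most $d|U|$ edges.

An independent set of rounded weight $k$ lifts to an independent set of size $k$ in $H$. Conversely, let $I$ be independent in $H$. Draw a uniformly random string of length $\max_v j(v)$, and select $v$ if $(v,\omega)\in I$ for the prefix $\omega$ of length $j(v)$. The selected set is independent, and its expected rounded weight is $|I|$. It therefore suffices to approximate the independence number $\mathrm{opt}(H)$.

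Solve the Lovász relaxation for $H$: maximize $\sum_v x_v$ over vectors $y_0,y_v$ with $\|y_0\|=1$, with $\langle y_0,y_v\rangle=\|y_v\|^2=x_v$, and with $\langle y_u,y_v\rangle=0$ on edges. Its value is at least $\mathrm{opt}(H)$, and $0\le x_v\le1$. For $x_v>0$ put $z_v=(y_v-x_vy_0)/\sqrt{x_v}$. Then $\|z_v\|^2=1-x_v$, and $\langle z_u,z_v\rangle=-\sqrt{x_ux_v}$ on edges.

Thus Lemma 2 applies to the subgraph induced by $U_\epsilon=\{v:x_v\ge\epsilon\}$. Run it for each $\epsilon\ge L^{-2}$ that occurs among the $x_v$. Also run the minimum-degree greedy algorithm, which finds at least $N/(2d+1)$ vertices. Let $A$ be the expected size of the largest set found. Since $b$ is decreasing, $|U_\epsilon|\le200\,A\,d\,b(\epsilon)/L$ holds for every $\epsilon\in[L^{-2},1]$. Therefore

$$\mathrm{opt}(H)\le\int_0^1|U_\epsilon|\,d\epsilon\le\frac N{L^2}+\frac{200Ad}{L}\cdot\frac{\pi^2}L\le2000\,\frac d{L^2}\,A.\qquad\square$$

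We describe the algorithms in exact real arithmetic. Lemma 2 assumes only inequalities, so it is enough to compute the vectors to inverse-polynomial accuracy. This affects only constants.

**Hardening soft conflicts.** It remains to prove Lemma 2. We maintain a random vertex set that may contain edges, at a penalty that grows over time. At the same time, we perturb the vertex activities along the vectors $z_v$. Adjacent vertices receive negatively correlated perturbations, and the resulting gain in free energy pays for the growing penalty.

*Proof (Lemma 2).* Write $s=L/6$ and $b=b(\epsilon)$. From $e^{-y}\le-\ln(1-e^{-y})\le1/y$ we get

$$d^{-1/6}\le b\le6L. \tag{6}$$

Let $\delta=(Nd)^{-C}$, for an absolute integer $C\ge2$ chosen below. We write $\hat O(x)$ for a quantity of absolute value at most $(Nd)^{c'}x$, where $c'$ is an absolute constant *that does not depend on $C$*.

Define $\kappa_t=1-e^{-\epsilon(s-t\delta^2)}$, and let $\tau$ be the first index with $\kappa_\tau\le1/d$. We have $\kappa_0=e^{-b}\ge1/(6L+1)>1/d$. Up to index $\tau$, consecutive terms differ by at most $2\delta^2$. Hence $\kappa_t\ge1/(2d)$ for $t\le\tau$, and $\tau\delta^2<s$. For $t<\tau$,

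$$\ln\frac{\kappa_{t+1}}{\kappa_t}=-\epsilon\delta^2\,\frac{1-\kappa_t}{\kappa_t}+\hat O(\delta^4). \tag{7}$$

*The process.* The state consists of a vertex set $I$, activities $\lambda_v>0$, and a parameter $\kappa$. Initially $\lambda_v=d^{-2/3}$, $\kappa=\kappa_0$, and $I$ contains each vertex independently with probability $\rho=L/(14bd)$.

Let $e(I)$ be the number of edges inside $I$, let $\deg_I(v)$ be the number of neighbors of $v$ in $I$, and let $\eta_v=\mathbf 1_{v\in I}$. Put

$$W(I)=\kappa^{e(I)}\prod_{v\in I}\lambda_v,\qquad a_v=\lambda_v\kappa^{\deg_I(v)},\qquad\phi_v=(1-\eta_v)a_v,\qquad D=\sum_v(\eta_v-\phi_v)z_v.$$

A *Glauber step* picks a uniformly random vertex $v$ and resamples $\eta_v$, setting it to $1$ with probability $a_v/(1+a_v)$. Round $t=0,\dots,\tau-1$ has two phases.

1. Draw $J$ uniformly from $\{0,\dots,\delta^{-2}-1\}$ and perform $J$ Glauber steps.
2. Call the round *active* if $\sum_v\lambda_v^2\le N$. If it is active, draw $r\in\{\pm1\}^N$ with probability $2^{-N}(1+\delta\langle D,r\rangle)$, multiply each $\lambda_v$ by $1+\delta\langle z_v,r\rangle$, and set $\kappa=\kappa_{t+1}$. Otherwise, draw $r$ uniformly and change nothing.

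At the end, delete from $I$ one endpoint of each edge inside $I$, and return the remaining set $S$.

Throughout, $\lambda_v\le2\sqrt N$ and so $|\langle D,r\rangle|\le2N^2$. Thus the law of $r$ is well defined. To sample from it, draw $r$ uniformly and negate it with probability $(1-\delta\langle D,r\rangle)/2$. The running time is polynomial. After an inactive round all rounds are inactive, so an active round $t$ begins with $\kappa=\kappa_t$.

*The potential.* Let $h$ be the list of the vectors $r$ drawn so far. It determines $\lambda$ and $\kappa$. When $h$ has length $t$, define

$$\Phi=\mathrm{Ent}(h,I)-tN\ln2+\mathbb E\ln W(I),\qquad\Lambda=\mathbb E\sum_v\lambda_v^2,$$

where $\mathrm{Ent}$ is Shannon entropy in nats. Let $\Phi_t$ and $\Lambda_t$ be their values after $t$ rounds. By (6), $\ln(d^{-2/3}/\rho)\ge L/6-\ln L\ge L/7$. Hence

$$\Phi_0\ge N\rho\ln\frac{d^{-2/3}}\rho-b\rho^2dN\ge\frac{N\rho L}{14}=\frac{NL^2}{196\,bd}. \tag{8}$$

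For an upper bound, note that $\mathrm{Ent}(h)\le tN\ln2$. Also, for fixed $h$, comparison with the product measure of activities $\lambda_v/d$ and nonnegativity of relative entropy give

$$\mathrm{Ent}(I\mid h)+\mathbb E\sum_{v\in I}\ln(\lambda_v/d)\le\mathbb E\sum_v\ln(1+\lambda_v/d).$$

So at every moment

$$\Phi\le\mathbb E\Big[\frac1d\sum_v\lambda_v+L|I|-e(I)\ln\frac1\kappa\Big]. \tag{9}$$

In particular, $\Phi\le\hat O(1)$.

We now analyze round $t$ under the assumption $\Phi_t\ge-N$, which we will verify by induction. Let $\chi$ be the indicator that the round is active. It is a function of $h$.

*Phase 1 gives local stationarity.* This step follows the principle of [20]. View $\Phi$ as a concave function of the law $\nu$ of $(h,I)$, and let $P_v$ denote resampling at $v$. Resampling replaces the conditional law of $\eta_v$ by the one proportional to $W$. The chain rule for relative entropy therefore gives $\Phi(\nu P_v)-\Phi(\nu)=\mathrm{KL}(\nu\,\|\,\nu P_v)$. If $\nu_j$ is the law after $j$ Glauber steps, concavity yields

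$$\Phi(\nu_{j+1})\ge\Phi(\nu_j)+\frac1N\sum_v\mathrm{KL}(\nu_j\,\|\,\nu_jP_v).$$

By (9) and the assumption, $\sum_j\mathrm{KL}(\nu_j\,\|\,\nu_jP_v)=\hat O(1)$ for every $v$.

The law $\bar\nu$ after Phase 1 is the average of the first $\delta^{-2}$ laws $\nu_j$. Thus $\Phi(\bar\nu)\ge\Phi_t$. The inequalities of Pinsker and Cauchy–Schwarz give $\|\bar\nu-\bar\nu P_v\|_1=\hat O(\delta)$.

Under $\bar\nu P_v$, both $\eta_v$ and $\phi_v$ have conditional mean $a_v/(1+a_v)$ given $(h,I\setminus\{v\})$. Consequently, under $\bar\nu$, every function $\psi=\hat O(1)$ of $(h,I\setminus\{v\})$ satisfies

$$\mathbb E[\psi\eta_v]=\mathbb E[\psi\phi_v]+\hat O(\delta). \tag{10}$$

For $u\ne v$, let $k_{uv}=\kappa_t$ if $uv$ is an edge, and $k_{uv}=1$ otherwise. Let $\phi'_u$ be the value of $\phi_u$ at $I\setminus\{v\}$. In an active round, $\phi_u\eta_v=k_{uv}\phi_u'\eta_v$ and $\phi'_u\phi_v=\phi_u\phi_v$. Apply (10) at $u$ with $\psi=\chi\eta_v$, and then at $v$ with $\psi=\chi\phi'_u$. This gives

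$$\mathbb E[\chi\eta_u\eta_v]=k_{uv}\,\mathbb E[\chi\phi_u\phi_v]+\hat O(\delta). \tag{11}$$

*Phase 2 nearly preserves the potential.* Condition on $(h,I)$ with $\chi=1$. Then $\mathbb E\,r=\delta D$, and $\mathbb E\,rr^{\mathsf T}$ is the identity matrix. By Taylor expansion, the conditional entropy of $r$ is

$$N\ln2-\tfrac12\delta^2\|D\|^2+\hat O(\delta^3),$$

and the expected change of $\sum_{v\in I}\ln\lambda_v$ is

$$\delta^2\sum_v\eta_v\Big(\langle z_v,D\rangle-\tfrac12\|z_v\|^2\Big)+\hat O(\delta^3).$$

Up to $\hat O(\delta^3)$, these two effects contribute to $\Phi$ the amount

$$\begin{aligned}&\frac{\delta^2}2\Big(\Big\|\sum_v\eta_vz_v\Big\|^2-\Big\|\sum_v\phi_vz_v\Big\|^2-\sum_v\eta_v\|z_v\|^2\Big)\\&\qquad=\frac{\delta^2}2\Big(\sum_{u\ne v}\langle z_u,z_v\rangle(\eta_u\eta_v-\phi_u\phi_v)-\sum_v\phi_v^2\|z_v\|^2\Big),\end{aligned}$$

where the pairs $(u,v)$ are ordered. Inactive rounds contribute nothing, so we multiply by $\chi$ and take expectations.

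By (11), each non-edge contributes $\hat O(\delta^3)$. Each edge $uv$ contributes, up to the same error,

$$-\delta^2\langle z_u,z_v\rangle\frac{1-\kappa_t}{\kappa_t}\,\mathbb E[\chi\eta_u\eta_v]\ \ge\ \epsilon\delta^2\,\frac{1-\kappa_t}{\kappa_t}\,\mathbb E[\chi\eta_u\eta_v].$$

The update of $\kappa$ changes $\Phi$ by $\mathbb E[\chi\,e(I)]\ln(\kappa_{t+1}/\kappa_t)$. By (7), the edge contributions make up for this loss. Since $\phi_v\le\lambda_v$, we are left with

$$\Phi_{t+1}\ge\Phi_t-\tfrac12\delta^2\Lambda_t-\hat O(\delta^3). \tag{12}$$

For the activities, (10) with $\psi=\chi\lambda_v^2$, applied at every vertex, shows that $\mathbb E[\chi\lambda_v^2\langle z_v,D\rangle]=\hat O(\delta)$. Hence

$$\Lambda_{t+1}=\Lambda_t+\delta^2\sum_v\mathbb E\big[\chi\lambda_v^2\big(2\langle z_v,D\rangle+\|z_v\|^2\big)\big]\le(1+\delta^2)\Lambda_t+\hat O(\delta^3). \tag{13}$$

*Summing over the rounds.* Choose $C$ so that the errors in (12) and (13) are at most $\delta^2d^{-2}$. Suppose these two inequalities hold for all rounds before some $t\le\tau$. Since $t\delta^2<s$, we get

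$$\Lambda_t\le e^s\big(Nd^{-4/3}+d^{-2}\big)\le2Nd^{-7/6},\qquad\Phi_t\ge\Phi_0-LNd^{-7/6}. \tag{14}$$

In particular $\Phi_t\ge-N$. This completes the induction, and (14) holds for all $t\le\tau$.

If some round is inactive, the final activities satisfy $\sum_v\lambda_v^2>N$. By (14) and Markov's inequality, this has probability at most $2d^{-7/6}$. Otherwise the final $\kappa$ is at most $1/d$, and

$$L|I|-e(I)\ln(1/\kappa)\le L\,(|I|-e(I))\le L|S|.$$

Moreover, $\frac1d\mathbb E\sum_v\lambda_v\le\frac1d\sqrt{N\Lambda_\tau}\le Nd^{-7/6}$. So (9) gives $\Phi_\tau\le L\,\mathbb E|S|+3LNd^{-7/6}$. Together with (8) and (14),

$$\mathbb E|S|\ge\frac{NL}{196\,bd}-4Nd^{-7/6}\ge\frac{NL}{200\,bd}.$$

The last step holds for large $d$ because $L/b\ge1/6$ by (6). $\square$

**Combining the two steps.**

*Proof (Theorem 1).* Apply Theorem 2 with $d=\lceil\Delta^{\gamma/2}\rceil$ and the algorithm of Lemma 1. Then

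$$(p+1)d=O(\Delta^{1-\gamma/2}),\qquad\alpha\frac\Delta d=O\Big(\frac{\Delta}{\gamma^2\ln^2\Delta}\Big).$$

For large $\Delta$ the second bound dominates. If $p=0$, take $\gamma=1$ and use the non-adaptive variant. $\square$

## 3 Consequences

We now examine the optimality of Theorem 1 and two further uses of Theorem 2. Table 1 compares the guarantees when there is no side constraint.

| Method | Objective | Ratio |
|---|---|---|
| Greedy [22] | monotone submodular | $\Delta+2$ |
| Feldman and Ward [12] | nonnegative submodular | $0.819\Delta+o(\Delta)$ |
| Ward [23] | monotone submodular | $(\Delta+3)/2+\varepsilon$ |
| **Theorem 1** | **nonnegative submodular** | $O(\Delta/\log^2\Delta)$ |
| Hardness [4] | cardinality | $\Omega(\Delta/\log^2\Delta)$ |

*Table 1: Approximation ratios in graphs of maximum degree $\Delta$. Smaller is better.*

**Optimality.** Bhangale and Khot [4] prove that, for all sufficiently large constants $\Delta$, approximating the maximum independent set in graphs of degree $\Delta$ within some factor $\Omega(\Delta/\log^2\Delta)$ is NP-hard, allowing randomized reductions. This is Problem (1) with the coverage function $F(S)=|S|$. An algorithm with ratio $R$ attains $F(S^*)/(2R)$ with probability at least $1/(2R)$, and repetition amplifies this probability. Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, Theorem 1 can be improved by at most a constant factor, even for coverage functions.

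**The leading constant.** Suppose that weighted independent set has a polynomial-time algorithm with ratio $(c_0+o(1))d/\ln^2d$ in degree $d$, and let $p=\Delta^{o(1)}$. Theorem 2 with $d=\lfloor\Delta/((p+1)\ln^3\Delta)\rfloor$ gives ratio $(c_0+o(1))\Delta/\ln^2\Delta$ for Problem (1). The best leading constant is therefore the same for linear objectives as for nonnegative submodular objectives with such side constraints.

**Exact linear solvers.** Let $p\le\Delta^{1-\gamma}$. With $\alpha=1$ and $d=\lceil\sqrt{\Delta/(p+1)}\rceil$, Theorem 2 gives ratio

$$(2+o(1))\sqrt{(p+1)\Delta}.$$

This takes polynomial time on perfect graphs, since their induced subgraphs are perfect and admit an exact polynomial-time algorithm for weighted independent set [14]. On arbitrary graphs, the same ratio is attained with polynomially many oracle queries and unbounded computation. The threshold $\Delta/\log^2\Delta$ is thus a computational barrier and does not come from oracle access to $F$.

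**Conclusion.** The guarantee $1/(\Delta+2)$ of [22] can be raised to $\Omega(\log^2\Delta/\Delta)$, the optimal order, even for non-monotone objectives and under many additional constraints. The result is asymptotic: our constants and polynomial running time are large, and the algorithm is randomized. The exact leading constant and a deterministic algorithm are not settled here.
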